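\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Update-Optimal Secondary Frequency Control via Harmonic Block Sampling:\\ A Sharp Law for Quadratic Dispatch under Brownian Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many block updates a control center needs in order to regulate frequency while keeping a large population of units near economic dispatch. The setting has $N$ units with quadratic costs and a limiting distribution of parameters, a fixed set of binding network constraints, and Brownian demand measured with a constant delay. The center rewrites $R$ set-points per second and must keep the regulation error bounded. As $R$ and $N/R$ tend to infinity, the least dispatch loss over all demand-independent schedules and all causal control laws is asymptotic to $(3/\pi^2)\gamma\ln^2(N/R)/R$, where $\gamma$ is the value of an explicit optimal-design problem. When blocks are activated by Poisson clocks without look-ahead, the constant is $4/\pi^2$, and every asymptotically optimal choice of rates spreads the updates evenly over logarithmic time scales, even for identical units. Uniform and cyclic activation incur a loss of order at least $N/R^2$. A prescribed loss therefore requires order $\ln^2N$ updates per second with harmonic rates, against at least order $\sqrt N$ with uniform ones. Event triggering and knowledge of future demand gain at most a constant factor. Finally, for identical units at a bus, a deterministic allocator attains the log-squared order underneath any sampled controller whose commands have diffusive increments, without changing the plant input.
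\end{abstract}

\section{Introduction}

Secondary frequency control has to follow the demand quickly, and it has to share the resulting effort economically. Primal-dual controllers pursue both aims under network constraints \cite{mallada}, and scattering transformations make them tolerant of constant communication delays \cite{li}. As regulation moves to large populations of small resources, another limitation appears: the control center cannot recompute and transmit every set-point at every sampling instant.

Liu, Yang and Lei \cite{liu} address this limitation with a randomized block-coordinate (RBC) controller, which updates one block per step. They study local convergence for a constant demand, and their experiment with uniform activation uses $2.56\%$ of the coordinate updates of the full scheme. This leaves open how far the saving can go. A demand that keeps moving has to be tracked indefinitely, so the relevant quantities are the least update rate compatible with a given performance and the block probabilities that attain it.

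Three lines of work bear on this question. First, nonuniform sampling in coordinate descent \cite{nesterov,allenzhu} is tuned to coordinate smoothness constants in a static problem, and so treats identical units identically. Second, sparse actuator scheduling approximates controllability Gramians with few active inputs per step \cite{siami}, while event-based and impulse control quantify the price of infrequent interventions in tracking a diffusion \cite{astrom,cai}. In the former, inactive inputs are zero instead of being held. In the latter, the dimension is fixed. Neither describes the cost of a growing number of stale set-points. Third, power systems are operated on a hierarchy of time scales \cite{dallanese}. The closest architectures to ours split the regulation signal into frequency bands \cite{barooah} or run services at different rates \cite{jia}. There the time scales are matched to the resources or services. We know of no earlier lower bound that derives such a hierarchy from an update budget.

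This paper solves the problem asymptotically for quadratic costs, a fixed active set and Brownian demand, with $N$ units from a regular population and $R$ updates per second, $1\ll R\ll N$. The contributions are as follows. First, we find the optimal dispatch loss, including its leading constant, for schedules fixed in advance and for memoryless random activation. It is of order $\ln^2(N/R)/R$, and it is attained while the constraint residual tends to the floor imposed by the delay. Second, we show that a hierarchy is forced. Uniform activation loses at least order $N/R^2$, and optimal memoryless activation must give every logarithmic time scale the same share of the budget. Third, the log-squared order is a lower bound for all policies, including event-triggered and noncausal ones. Finally, for identical units at a bus, we give a deterministic allocator that uses $O(\log N)$ operations per step and reproduces the bus command exactly.

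The mechanism is simple in a single area. Let the unit of rank $l$ be updated at a rate near $\rho/l$, which uses about $\rho\ln(N/R)$ updates per second. At time $t$ after a load step, about $\rho t$ units have responded. Sharing the step among them costs about $1/(\rho t)$, and the time integral of this cost is about $\ln(N/R)/\rho$.

Several tools are borrowed. The constant $\gamma$ comes from Elfving's duality for optimal designs \cite{elfving,studden}. The constructions use Calder\'on's reproducing formula and the undecimated Haar transform \cite{daubechies,shensa}, and the bound for noncausal policies uses signed multiscale test functions in the manner of Ciesielski \cite{ciesielski}. Log-squared laws, with a factor $\pi^{-2}$, also occur in private continual counting \cite{dwork,fichtenberger}, where there is no hold constraint.

Section~\ref{sec:pre} collects notation and tools. Section~\ref{sec:problem} formulates the problem and states the main theorem. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:dyadic} presents the deterministic allocator, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

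\section{Notations and preliminaries}\label{sec:pre}

\subsection{Mathematical notation}

The Euclidean or Frobenius norm is $\norm{\cdot}$, and $\norm{\cdot}_2$ is the $L^2$ norm in time. Signals given for $t\ge0$ are extended by zero. The low-pass version $\bar x$ of a signal $x$ solves $\dot{\bar x}=x-\bar x$, $\bar x(0)=0$. For a nonnegative process $X$, put
\[
\langle X\rangle:=\limsup_{T\to\infty}\frac1T\,\E\int_0^TX(t)\,dt .
\]
The letters $c,C$ denote positive constants independent of $N$ and $R$, and $x\sim y$ means $x/y\to1$. A \emph{clock} is a locally finite set of times, called ticks. A \emph{hold} is an interval $[a,a+h)$ between consecutive ticks, and $\tau(t)$ is the last tick not later than $t$. For a step function $x$, we write $\mathcal Q(x)$ for the sum, over its holds, of the squared norms of the held values.

\subsection{Preliminaries}

The first lemma records elementary facts about held signals.

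\begin{lemma}[Held signals]\label{lem:hold}
Consider a Poisson clock of rate $r$ on $\R$.
\begin{enumerate}
\item[(i)] The holds $[a,a+h)$ have intensity $r^2e^{-rh}\,da\,dh$, and $t-\tau(t)$ is exponential with rate $r$.
\item[(ii)] If $f$ is independent of the clock, then $\E\norm{f\circ\tau}_2^2=\E\norm f_2^2$ and $\E\mathcal Q(f\circ\tau)=r\E\norm f_2^2$. If $f=x+\dot x/r$ with $x\in C^1(\R)$ deterministic and zero on $(-\infty,0]$, then $\E f(\tau(t))=x(t)$.
\item[(iii)] Every step function satisfies $\norm{x-x(\cdot-s)}_2^2\le4s\,\mathcal Q(x)$ for $s\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is standard, and (ii) follows from it by integration. For (iii), the difference vanishes when $t$ and $t-s$ share a hold. Otherwise its square is at most $2\norm{x(t)}^2+2\norm{x(t-s)}^2$. Each hold contributes to each of these two terms on a set of length at most $s$.
\end{proof}

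The sharp constants come from two integrals.

\begin{lemma}[Hold constants]\label{lem:int}
One has
\[
\int_0^\infty\ln^2\Bigl(1+\frac1v\Bigr)dv=\frac{\pi^2}3,\qquad
\int_0^\infty\Bigl(\int_0^\infty\frac{e^{-s}}{s+v}\,ds\Bigr)^2dv=\frac{\pi^2}4 .
\]
\end{lemma}

\begin{proof}
Substituting $1+1/v=e^x$ and integrating by parts turns the first integral into $2\int_0^\infty x(e^x-1)^{-1}dx$. In the second, the inner integral equals $\int_0^\infty e^{-vx}(1+x)^{-1}dx$. The whole is therefore
\[
\int_0^\infty\!\!\int_0^\infty\frac{dx\,dx'}{(1+x)(1+x')(x+x')}=\int_0^\infty\frac{\ln x}{x^2-1}\,dx=\frac{\pi^2}{4}.\qedhere
\]
\end{proof}

Finally, let $\mathcal K\subset\R^k$ be a compact set spanning $\R^k$, let $\Sigma\succ0$, and put $\Gamma:=\Sigma^{1/2}$. Define
\begin{equation}\label{eq:gamma}
\gamma:=\inf_\xi\ \tr\Bigl[\Sigma\Bigl(\int gg^\top d\xi(g)\Bigr)^{-1}\Bigr],
\end{equation}
where $\xi$ ranges over the probability measures on $\mathcal K$, and a singular matrix gives the value $+\infty$.

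\begin{lemma}[Design duality \cite{elfving,studden}]\label{lem:dual}
There is $Y\in\R^{k\times k}$ with $\tr(Y^\top\Gamma)=\sqrt\gamma$ and $\norm{Y^\top g}\le1$ for all $g\in\mathcal K$.
\end{lemma}

\begin{proof}
The trace in \eqref{eq:gamma} equals $\sup_Y[2\tr(Y^\top\Gamma)-\int\norm{Y^\top g}^2d\xi]$. The bracket is concave in $Y$, and it is affine and weakly continuous in $\xi$, which ranges over a compact convex set. The minimax theorem gives $\gamma=\sup_Y[2\tr(Y^\top\Gamma)-\max_{\mathcal K}\norm{Y^\top g}^2]$. Optimizing the scale of $Y$ shows that $\sqrt\gamma$ is the maximum of $\tr(Y^\top\Gamma)$ on the compact set where $\max_{\mathcal K}\norm{Y^\top g}\le1$.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

\subsection{Network Plant Dynamics}

A connected network with $n$ buses and $N$ controllable units obeys the linearized swing equations
\begin{equation}\label{eq:swing}
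\dot\theta=\omega,\qquad M\dot\omega=-D\omega-L\theta+Gu-d .
\end{equation}
Here $M,D\succ0$ are diagonal, $L$ is the weighted Laplacian, $u\in\R^N$ collects the set-points, and the column $G_i$ of $G$ places unit $i$ at its bus. All variables are deviations from an optimal operating point and start at zero. The demand $d$ is a driftless Brownian motion in $\R^n$.

As in the local analysis of \cite{liu}, the set of binding constraints is fixed. Saturated units are omitted, and limits that do not bind are not modeled. The scheduled tie-line exchanges and the flows on congested lines form a vector $S\theta\in\R^{k-1}$, with $S\1=0$. Put
\[
H:=\col(\1^\top,SL^\dagger),\qquad A:=HG=[g_1\ \cdots\ g_N],\qquad b:=Hd .
\]
Power balance and the binding flow constraints then read $Au=b$ in steady state.

\subsection{Operational Objectives}

Each unit has a strictly convex quadratic cost. Rescaling $u_i$ and $G_i$ makes every curvature equal to one. By optimality of the operating point, the linear part of the total cost is constant on $\{Au=b\}$. The optimal dispatch is therefore
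\[
u_i^\star(t)=\alpha_i^\top b(t),\qquad\alpha_i:=(AA^\top)^{-1}g_i .
\]
With the constraint residual $e:=Au-b$, define
\[
V:=\langle\norm{u-u^\star}^2\rangle,\qquad F:=\langle\norm e^2\rangle,\qquad\bar F:=\langle\norm{\bar e}^2\rangle\le F .
\]
The \emph{dispatch loss} $V$ is twice the excess generation cost when the residual is settled at the optimal multipliers. The quantities $F$ and $\bar F$ measure regulation quality. Proposition~\ref{prop:swing} replaces them by the actual frequency and flow deviations in \eqref{eq:swing}.

We consider a sequence of systems with $N\to\infty$. The network may stay fixed or grow.

\begin{assumption}\label{ass}
The number $k$ and the covariance $\Sigma\succ0$ of $b(1)$ are fixed. The vectors $g_i$ lie in a fixed compact set $\mathcal K$ spanning $\R^k$, and their empirical distribution converges weakly to a measure with support $\mathcal K$.
\end{assumption}

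Identical units in one area satisfy this assumption. So do finitely many unit types in fixed positive proportions, provided that their vectors span $\R^k$. We write $b=\Gamma W$ with $W$ a standard Brownian motion. Since $AA^\top/N$ has a positive definite limit, for large $N$
\begin{equation}\label{eq:shares}
\sum_ig_i\alpha_i^\top=I,\qquad\norm{\alpha_i}\le C/N .
\end{equation}

\subsection{Cyber-Physical Realization and Update Budget}

Each unit has a clock, and $u_i$ is constant on its holds, the first of which starts at time zero. An \emph{update} is one tick of one unit. If $\nu(T)$ counts the updates in $(0,T]$, the budget is $\limsup_T\E\nu(T)/T\le R$. Internal computation is not charged, so our lower bounds also bound the number of coordinate updates of any controller that holds its set-points. Let $\delta\ge0$ be the fixed sum of the uplink and downlink delays.

\begin{definition}[Policy classes]
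An \emph{unrestricted} policy is any random process $u$ of this form, possibly depending on future demand. A policy is \emph{oblivious} if the ticks are stopping times of a filtration $(\mathcal S_t)$ independent of $d$, and a value written at time $a$ is a function of $\mathcal S_a$ and of the demand up to time $a-\delta$. An oblivious policy is
\begin{enumerate}
\item[(a)] \emph{planned} if the whole schedule, deterministic or random, is known at time zero;
\item[(b)] \emph{memoryless} if the clocks are independent $(\mathcal S_t)$-Poisson processes with constant rates $r_i$;
\item[(c)] \emph{uniform} if it is memoryless with $r_i=R/N$, or if one unit is updated every $1/R$ seconds, in cyclic order or by a fresh uniform draw.
\end{enumerate}
\end{definition}

Class (b) is the continuous-time form of RBC activation, with block probabilities proportional to $r_i$. Every oblivious policy becomes planned when its schedule is revealed. The written values may be nonlinear and may use unlimited memory. Frequency and flow measurements are covered, since they are functions of past demand and past set-points.

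Any policy that respects the delay has $F\ge\delta\tr\Sigma$, because $u(t)$ is independent of $b(t)-b(t-\delta)$. Fix $F_{\max}>\delta\tr\Sigma$. Let $V_{\rm pl}$, $V_{\rm mem}$, $V_{\rm uni}$ and $V_{\rm all}$ be the infima of $V$ over the planned, memoryless, uniform and unrestricted policies with budget $R$ and $F\le F_{\max}$.

\begin{theorem}[Update-rate law]\label{thm:main}
Let Assumption~\ref{ass} hold, let $R\to\infty$ and $N/R\to\infty$, and put $\Lambda:=\ln(N/R)$. Then
\[
V_{\rm pl}\sim\frac3{\pi^2}\,\frac{\gamma\Lambda^2}R,\qquad
V_{\rm mem}\sim\frac4{\pi^2}\,\frac{\gamma\Lambda^2}R,
\]
and eventually
\[
V_{\rm all}\ge c\,\frac{\Lambda^2}R,\qquad V_{\rm uni}\ge c\,\frac N{R^2}.
\]
The four lower bounds remain valid under the weaker requirement $\bar F\le F_{\max}$, and they need only $N\to\infty$ and $N/R\to\infty$.
\end{theorem}

\begin{remark}
To keep the loss at a fixed level $V_0$, a planned policy needs asymptotically $3\gamma\ln^2N/(\pi^2V_0)$ updates per second, and this rate suffices. A uniform policy needs at least $c\sqrt{N/V_0}$. Since $F_{\max}$ may be arbitrarily close to $\delta\tr\Sigma$, the two limitations separate to leading order: the delay determines the residual, and the budget determines the loss.
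\end{remark}

\section{Lower Bounds on the Dispatch Loss}\label{sec:lower}

Throughout this section, $V<\infty$ and $\bar F\le F_{\max}$.

\subsection{Oblivious Schedules}

We test the constraint $Au=b+e$ against an artificial price that correlates strongly with the demand and weakly with any single held value. Let $\psi\ge0$ be Lipschitz on $\R$ and supported in $[0,t_1]$. For $0\le w\le1$ with $0<\int w<\infty$, put
\[
\kappa(w):=\frac1{\int w}\int_0^\infty\Bigl(\int_0^\infty w(s)\psi(s+v)\,ds\Bigr)^2dv .
\]
The inner integral is at most $\int\psi$ and vanishes for $v>t_1$. Together with Minkowski's inequality, this gives
\begin{equation}\label{eq:kappa}
\kappa(w)\le\min\Bigl\{\norm\psi_2^2\textstyle\int w,\ \ t_1(\int\psi)^2\big/\int w\Bigr\}.
\end{equation}
Given a horizon $T$, assign to each hold starting at a time $a<T$ the survival function
\[
w(s):=\mathbb P(\text{the hold contains }a+s\mid\mathcal S_a)\,1_{\{a+s<T\}} .
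\]
Let $Z:=\limsup_TT^{-1}\E\sum\kappa(w)$, where the sum runs over these holds for all units.

\begin{lemma}[Price inequality]\label{lem:price}
Every oblivious policy satisfies
\begin{equation}\label{eq:price}
\Bigl(\sqrt\gamma-\frac{CRt_1}N\Bigr)\int\psi\ \le\ \sqrt{VZ}+C\bigl(\norm\psi_2+\norm{\dot\psi}_2\bigr),
\end{equation}
with $C$ independent of $\psi$ and of the policy.
\end{lemma}

\begin{proof}
Take $Y$ from Lemma~\ref{lem:dual} and set $\lambda(t):=Y\int_0^t\psi(t-s)\,dW(s)$. Let $\tau_i(t)$ be the start of the current hold of unit $i$, and put $x_i(t):=u_i(t)-u_i^\star(\tau_i(t))$. This function is constant on holds. Since $Au^\star=b$,
\begin{equation}\label{eq:identity}
\sum_ig_i\alpha_i^\top\bigl(b(t)-b(\tau_i(t))\bigr)=\sum_ig_ix_i(t)-e(t).
\end{equation}
We multiply by $\lambda(t)^\top$, take expectations, and average over $[0,T]$.

Given the schedule, the $i$th term on the left has mean $\tr(Y^\top g_i\alpha_i^\top\Gamma)\int_0^{t-\tau_i(t)}\psi$. By \eqref{eq:shares}, the traces are $O(1/N)$ and sum to $\sqrt\gamma$. The integral equals $\int\psi$ unless $t-\tau_i(t)<t_1$. Summed over the units, such times have measure at most $(\nu(T)+N)t_1$. As $T\to\infty$, the average is thus at least the left side of \eqref{eq:price}.

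Next consider a hold of unit $i$ that starts at $a$, truncated at $T$. Condition on $\mathcal S_a$ and on the demand up to $a$. Then $x_i(a)$ is known, and the length of the hold is independent of the future increments of $W$. The integral of $(u_i-u_i^\star)^2$ over the hold therefore has conditional mean at least $x_i(a)^2\int w$. The integral of $x_ig_i^\top\lambda$ has conditional mean $x_i(a)\zeta$, where
\[
\zeta:=g_i^\top Y\int_0^a\Bigl(\int_0^\infty w(s)\psi(a-v+s)\,ds\Bigr)dW(v).
\]
Since $\norm{Y^\top g_i}\le1$, the It\^o isometry gives $\E[\zeta^2\mid\mathcal S_\infty]\le\kappa(w)\int w$. The Cauchy--Schwarz inequality over all holds bounds the limiting contribution of $\sum_ig_ix_i$ by $\sqrt{VZ}$.

Finally, $e=\dot{\bar e}+\bar e$ and $\dot\lambda(t)=Y\int_0^t\dot\psi(t-s)\,dW(s)$, so
\[
\int_0^T\lambda^\top e\,dt=\lambda(T)^\top\bar e(T)+\int_0^T(\lambda-\dot\lambda)^\top\bar e\,dt .
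\]
There are arbitrarily large $T$ with $\E\norm{\bar e(T)}^2\le F_{\max}+1$. Along these, the boundary term has bounded mean. The Cauchy--Schwarz inequality bounds the average of the integral by the last term of \eqref{eq:price}.
\end{proof}

\begin{proof}[Proof of the lower bounds on $V_{\rm pl}$, $V_{\rm mem}$ and $V_{\rm uni}$]
Take $t_1:=N/(R\Lambda)$ and $\psi(t):=\min\{t,1/t-1/t_1\}$ on $(0,t_1]$. Then $\psi(t)\le1/t$, $\int\psi\sim\Lambda$, and $\norm\psi_2+\norm{\dot\psi}_2\le C$. Lemma~\ref{lem:price} yields $VZ\ge(1-o(1))\gamma\Lambda^2$.

For a planned policy, each $w$ is the indicator of an interval $[0,h)$. Whatever the value of $h$,
\[
\kappa(w)\le\frac1h\int_0^\infty\ln^2\Bigl(1+\frac hv\Bigr)dv=\frac{\pi^2}3 .
\]
Hence $Z\le\pi^2R/3$.

For a memoryless policy, $w$ is a truncation of $e^{-r_is}$. By \eqref{eq:kappa}, $\kappa$ is bounded for fixed $\psi$. Moreover, $\kappa(w1_{[0,y)})\to\kappa(w)$ as $y\to\infty$. The truncation and the $N$ initial holds thus do not affect the long-run average, and
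\begin{equation}\label{eq:Zmem}
Z=\sum_{i:\,r_i>0}r_i\,\kappa(e^{-r_i\cdot}).
\end{equation}
Rescaling time and applying Lemma~\ref{lem:int} gives $Z\le\pi^2R/4$.

For a uniform policy, use instead $\psi(t):=t_1^{-1}\psi_0(t/t_1)$, where $\psi_0\ge0$ is a Lipschitz bump on $[0,1]$ of integral one. Fix $t_1$ so large that the last term of \eqref{eq:price} is below $\sqrt\gamma/2$. Before truncation, all noninitial holds have the same $w$, with $\int w=N/R$. By \eqref{eq:kappa}, $Z\le t_1R^2/N$, and so eventually $V\ge\gamma N/(9t_1R^2)$.
\end{proof}

\subsection{Necessity of a Hierarchy}

The same inequality identifies the optimal block probabilities on the logarithmic scale.

\begin{proposition}[Equal shares for all time scales]
In the regime of Theorem~\ref{thm:main}, let memoryless policies with budget $R$ satisfy $\bar F\le F_{\max}$ and $V\sim4\gamma\Lambda^2/(\pi^2R)$. For $0\le x<x'\le1$, the units whose mean hold $1/r_i$ lies between $(N/R)^x$ and $(N/R)^{x'}$ have total rate $(x'-x+o(1))R$.
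\end{proposition}

\begin{proof}
Let the measure $\pi_N$ put mass $r_i/R$ at $\ln(1/r_i)/\Lambda$. Take a Lipschitz $\chi\ge0$ with compact support in $(0,1)$, and set $\psi(t):=\chi(\ln t/\Lambda)/t$. Then $\int\psi=\Lambda\int\chi$, the last term of \eqref{eq:price} is bounded, and $t_1$ can be chosen with $Rt_1/N\to0$. With $x=\ln(1/r)/\Lambda$,
\[
\kappa(e^{-r\cdot})=\int_0^\infty\Bigl(\int_0^\infty\frac{e^{-s}}{s+v}\,\chi\Bigl(x+\frac{\ln(s+v)}\Lambda\Bigr)ds\Bigr)^2dv=\frac{\pi^2}4\chi(x)^2+o(1).
\]
The error is uniform in $x$ by dominated convergence, since the value of $\chi$ changes by at most $C\min\{1,|\ln(s+v)|/\Lambda\}$.

By \eqref{eq:price} and \eqref{eq:Zmem}, every vague limit $\pi_\infty$ of $\pi_N$ on $(0,1)$ satisfies $(\int_0^1\chi)^2\le\int\chi^2d\pi_\infty$. Monotone approximation extends this to $\chi=1+\epsilon f$, with $f$ Lipschitz on $[0,1]$ and $|\epsilon|$ small. The mass of $\pi_\infty$ is at most one, so equality holds at $\epsilon=0$. Differentiating there gives $\int f\,d\pi_\infty=\int_0^1f$. Thus $\pi_N$ converges weakly to the uniform distribution on $[0,1]$.
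\end{proof}

\subsection{Event-Triggered and Noncausal Schedules}

When the ticks may depend on the demand, the price must have a small integral over every interval, on every sample path.

\begin{proof}[Proof of the lower bound on $V_{\rm all}$]
Let $J:=\lfloor\log_2(N/R)\rfloor$. Cut time into windows of length $2^J$, and let $T$ be a multiple of $2^J$. Fix a nonzero $\chi\in C^1(\R)$ with support in $[0,1]$ and $\int\chi=0$. Put $\chi_{jl}(t):=2^{-j/2}\chi(2^{-j}t-l)$ and
\[
\lambda:=\sum_{j=0}^J\sum_{l\ge0}\operatorname{sign}\Bigl(\int\chi_{jl}b_1\Bigr)\chi_{jl},
\]
where $b_1$ is the first entry of $b$. By Brownian scaling, $\int\chi_{jl}b_1$ is a centered Gaussian variable with standard deviation proportional to $2^j$. Hence
\begin{equation}\label{eq:corr}
\E\int_0^T\lambda b_1\,dt=c(J+1)T .
\end{equation}
The function $\lambda$ vanishes at the ends of each window and has zero integral over it. Also $|\lambda|+|\dot\lambda|\le C$. On any interval $I$, at most two functions of each level have a nonzero integral, so
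\begin{equation}\label{eq:holder}
\Bigl|\int_I\lambda\Bigr|\le C\sum_j2^{-j/2}\min\{|I|,2^j\}\le C|I|^{1/2}.
\end{equation}

Suppose that unit $i$ is updated $p$ times in a window $\Omega$ that starts at $s$. If $p=0$, then $\int_\Omega\lambda u_i=0$. Otherwise $u_i$ has at most $2p$ constant pieces in $\Omega$. Then \eqref{eq:holder} and the Cauchy--Schwarz inequality give
\[
\Bigl|\int_\Omega\lambda u_i\Bigr|=\Bigl|\int_\Omega\lambda\,(u_i-u_i^\star(s))\Bigr|\le C\sqrt p\,\Bigl(\int_\Omega(u_i-u_i^\star(s))^2\Bigr)^{1/2}.
\]
For $t\in\Omega$, \eqref{eq:shares} gives $\E\norm{u^\star(t)-u^\star(s)}^2\le C2^J/N\le C/R$. Summing over units and windows, and using the Cauchy--Schwarz inequality again, we obtain
\[
\limsup_T\frac1T\,\E\Bigl|\int_0^T\lambda\,(Au)_1\,dt\Bigr|\le C\sqrt{R\,(V+1/R)} .
\]
Furthermore, $\int_0^T\lambda e_1=\int_0^T(\lambda-\dot\lambda)\bar e_1$ contributes at most $C\sqrt{F_{\max}}$ per unit time. Since $b=Au-e$, \eqref{eq:corr} yields $c(J+1)\le C\sqrt{RV+1}+C$. Hence $V\ge c\Lambda^2/R$ for large $\Lambda$.
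\end{proof}

\section{Harmonic RBC Implementation and Analysis}\label{sec:upper}

Let $\beta:=3/\pi^2$ in the planned case and $\beta:=4/\pi^2$ in the memoryless case. Both constructions use the same independent Poisson clocks. In the planned case these are drawn in advance, so the length of a hold is known when its value is written. Fix $0<\eta\le1/2$. Constants in this section may depend on $\eta$.

\subsection{Teams and update rates}

Uniform measures on finite lists of points of $\mathcal K$ are weakly dense among the probability measures on $\mathcal K$. Some list of $m$ points therefore gives a value below $\gamma+\eta$ in \eqref{eq:gamma}, and this persists under small perturbations of the points. By Assumption~\ref{ass}, a neighborhood of each point contains a positive fraction of the units. So, for some $0<\vartheta\le1$ and all large $N$, there are at least $\vartheta N$ disjoint \emph{teams} of $m$ units such that, within each team, the vectors $z_i:=(\sum_{j\in\rm team}g_jg_j^\top)^{-1}g_i$ satisfy
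\begin{equation}\label{eq:team}
\sum_{i\in\rm team}g_iz_i^\top=I,\qquad\sum_{i\in\rm team}\norm{\Gamma z_i}^2\le\frac{\gamma+\eta}m .
\end{equation}
Set
\[
\rho:=\frac{(1-\eta)R}{m\Lambda},\qquad\mu:=\min\{R,\Lambda\}^{1/4},\qquad K:=\lceil R/\mu^2\rceil,\qquad n_1:=\lfloor\vartheta N/2\rfloor .
\]
Then $\mu\to\infty$, $K\to\infty$ and $K=o(N)$. The units of $K$ \emph{fast} teams receive the rate $\mu$. Another $n_1$ teams form the \emph{ladder}, and each unit of its $l$th team receives the harmonic rate
\[
r^{(l)}:=\frac{\rho}{l+\rho}.
\]
All other units receive the rate $\rho/N$. For large $N$, every rate is at least $\rho/N$, and the total rate is at most
\[
mK\mu+m\rho\ln(1+N/\rho)+\rho=(1-\eta+o(1))R\le R .
\]
Let $l_0:=\lceil\rho\Lambda\rceil$, $l_1:=\lfloor N/\sqrt\Lambda\rfloor$, and $h_j:=1/r^{(l_j)}$ for $j=0,1$. Eventually $l_0<l_1<n_1$, and
\begin{equation}\label{eq:scales}
h_0\sim\Lambda,\qquad\rho h_0\to\infty,\qquad h_1\sim\frac N{\rho\sqrt\Lambda},\qquad\ln\frac{h_1}{h_0}\sim\Lambda .
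\end{equation}

The policy is linear and is specified by its responses $y_i(t)\in\R^k$ to a step of $b$ at time zero. These are functionals of the clocks, which we extend to all of $\R$. Each $y_i$ vanishes until the first positive tick of unit $i$ and is constant on the holds of that unit. Let $y_i^s$ be the corresponding response to a step at time $s$, and put
\[
u_i^\circ(t):=\int_0^ty_i^s(t)^\top db(s),\qquad u(t):=u^\circ(t-\delta).
\]
Then $u_i$ changes only at the ticks of its clock shifted by $\delta$. Stationarity of the clocks, the It\^o isometry and independence of Brownian increments give
\begin{equation}\label{eq:iso}
V=\sum_i\E\norm{\Gamma(y_i-\alpha_i)}_2^2+O(1/N),\qquad
F=\delta\tr\Sigma+\E\Bigl\lVert\Bigl(\sum_ig_iy_i^\top-I\Bigr)\Gamma\Bigr\rVert_2^2,
\end{equation}
where the norms are taken over $t\ge0$.

\subsection{Ladder responses}

The ladder carries a load step from times of order $h_0$ to times of order $h_1$. The next lemma arranges this exactly in the mean.

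\begin{lemma}[Ladder]\label{lem:ladder}
There is a smooth function $\Phi$, independent of $N$ and $R$, equal to $0$ near zero and to $1$ near infinity, with the following property. Put $\Phi_j(t):=\Phi(t/h_j)$. For each $l\le n_1$, a clock of rate $r^{(l)}$ admits a scalar step response $P^{(l)}$, using no future ticks in the memoryless case, such that
\[
\sum_l\E P^{(l)}=\Phi_0-\Phi_1,\qquad
\sum_l\E\norm{P^{(l)}}_2^2\le(\beta+\eta+o(1))\frac\Lambda\rho,\qquad
\sum_l\E\mathcal Q(P^{(l)})\to0 .
\]
Moreover, $\sum_l|\frac d{dt}\E P^{(l)}|$ tends to zero in $L^2$.
\end{lemma}

\begin{proof}
In each case we find $\varphi\in C_c^\infty(0,\infty)$ with $\int\varphi(s)\,ds/s=1$, and we set $\Phi(t):=\int_0^t\varphi(s)\,ds/s$. Then
\begin{equation}\label{eq:calderon}
\int_{h_0}^{h_1}\varphi(t/h)\,\frac{dh}h=\Phi_0(t)-\Phi_1(t).
\end{equation}

\emph{Planned case.} By Lemma~\ref{lem:int}, the function $\ln(1+z)/z$ has squared $L^2(0,\infty)$ norm $\pi^2/3$. By density, there is $f\in C_c^\infty(0,\infty)$ with $\int f(z)\ln(1+z)\,dz/z=1$ and $\norm f_2^2\le\beta+\eta$. Put
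\[
\varphi(t):=\int_{\max\{t-1,0\}}^tf(1/a)\,\frac{da}a .
\]
Fubini's theorem gives $\int\varphi(s)\,ds/s=1$. Let $\iota(h):=\sum_{l\le n_1}(r^{(l)})^2e^{-r^{(l)}h}$ be the total intensity of holds of length $h$. On a hold $[a,a+h)$ with $a>0$ and $h_0\le h\le h_1$, define
\[
P^{(l)}:=\frac{f(h/a)}{a\,h\,\iota(h)},
\]
and let $P^{(l)}:=0$ elsewhere. By Lemma~\ref{lem:hold}(i), $\sum_l\E P^{(l)}(t)$ equals the left side of \eqref{eq:calderon}, and
\begin{equation}\label{eq:plcost}
\sum_l\E\norm{P^{(l)}}_2^2=\norm f_2^2\int_{h_0}^{h_1}\frac{dh}{h^2\iota(h)},\qquad
\sum_l\E\mathcal Q(P^{(l)})=\norm f_2^2\int_{h_0}^{h_1}\frac{dh}{h^3\iota(h)} .
\end{equation}
As a function of a real variable $l\ge0$, the summand of $\iota(h)$ is unimodal and at most $h^{-2}$. Comparison with its integral over $[0,n_1]$ gives, uniformly on $[h_0,h_1]$,
\[
\iota(h)\ge\frac\rho h\Bigl(e^{-r^{(n_1)}h}-e^{-h}-\frac1{\rho h}\Bigr)=(1-o(1))\frac\rho h .
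\]
Here we used \eqref{eq:scales}, which implies $r^{(n_1)}h_1=O(\Lambda^{-1/2})$. The two sums in \eqref{eq:plcost} are thus at most $(\beta+\eta+o(1))\Lambda/\rho$ and $C/(\rho h_0)$, respectively.

\emph{Memoryless case.} The map $\varphi\mapsto f:=\varphi+\dot\varphi$ is an isometry from $H_0^1(0,\infty)$ onto $L^2(0,\infty)$, whose inverse is convolution with $e^{-t}$. Consequently,
\[
\int_0^\infty\varphi(s)\,\frac{ds}s=\int_0^\infty f(v)\int_0^\infty\frac{e^{-s}}{s+v}\,ds\,dv .
\]
By Lemma~\ref{lem:int}, this functional has norm $\pi/2$. Density gives a normalized $\varphi\in C_c^\infty(0,\infty)$ with $\norm\varphi_2^2+\norm{\dot\varphi}_2^2\le\beta+\eta$.

For $l_0\le l<l_1$, the intervals $I_l:=[1/r^{(l)},1/r^{(l+1)}]$ have length $1/\rho$ and partition $[h_0,h_1]$. Put $m_l(t):=\int_{I_l}\varphi(t/h)\,dh/h$. Let $P^{(l)}$ sample and hold $m_l+\dot m_l/r^{(l)}$, and let $P^{(l)}:=0$ for the other values of $l$. By Lemma~\ref{lem:hold}(ii), $\E P^{(l)}=m_l$, and these means add up to \eqref{eq:calderon}.

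For $h\in I_l$ we have $hr^{(l)}\ge1$. Since $\varphi$ and $\dot\varphi$ are orthogonal, the function $\varphi(t/h)+\dot\varphi(t/h)/(hr^{(l)})$ has squared norm at most $(\beta+\eta)h$. The Minkowski and Cauchy--Schwarz inequalities give
\[
\E\norm{P^{(l)}}_2^2\le(\beta+\eta)\Bigl(\int_{I_l}\frac{dh}{\sqrt h}\Bigr)^2\le\frac{\beta+\eta}\rho\int_{I_l}\frac{dh}h .
\]
Summation proves the second claim. Also $\E\mathcal Q(P^{(l)})=r^{(l)}\E\norm{P^{(l)}}_2^2\le C(l+\rho)^{-2}$, and these terms sum to $O(1/l_0)$.

In both cases, $\E P^{(l)}$ is the integral in \eqref{eq:calderon} with a nonnegative weight in $h$, and the weights sum to one over $l$. The $L^2$ norm in the last claim is therefore at most $\norm{\dot\varphi}_2\int_{h_0}^\infty h^{-3/2}dh$, which tends to zero.
\end{proof}

\subsection{Dispatch loss and constraint residual}

Two further components complete the policy. A base component eventually moves each unit to its optimal share, and the fast teams absorb what the others leave.

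\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
\emph{Units outside the fast teams.} Let $B_i$ sample and hold $\Phi_1+\dot\Phi_1/r_i$ on the clock of unit $i$, so that $\E B_i=\Phi_1$. For a ladder unit, let $P_i$ be the response of Lemma~\ref{lem:ladder} built on its own clock. For the remaining units, put $z_i:=0$ and $P_i:=0$. Define
\[
y_i:=\alpha_iB_i+z_iP_i,\qquad x_i:=(y_i-\alpha_i)1_{\{t\ge0\}} .
\]
The processes $x_i$ are independent. We write $\sum'$ for sums over these units.

On $t\ge0$, the function $B_i-1$ equals $-1$ until the first tick. Lemma~\ref{lem:hold}(ii), the bound $r_i\ge\rho/N$ and \eqref{eq:scales} give
\[
\E\norm{B_i-1}_2^2\le\frac1{r_i}+Ch_1+\frac C{r_i^2h_1}\le\frac{CN\sqrt\Lambda}\rho,\qquad
\E\mathcal Q(B_i-1)=r_i\,\E\norm{B_i-1}_2^2 .
\]
After multiplication by $\norm{\alpha_i}^2$ and summation, these quantities are $O(\Lambda^{3/2}/R)$ and $O(\Lambda^{3/2}/N)$, respectively. Combining this with \eqref{eq:team} and Lemma~\ref{lem:ladder} by the triangle inequality yields
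\begin{equation}\label{eq:slow}
{\sum}'\,\E\norm{\Gamma x_i}_2^2\le\Bigl(\frac{(\gamma+\eta)(\beta+\eta)}{1-\eta}+o(1)\Bigr)\frac{\Lambda^2}R,\qquad
{\sum}'\,\E\mathcal Q(x_i)\to0 .
\end{equation}

\emph{The remainder.} Put $\Xi:=-\sum'g_ix_i^\top$ and $A_f:=\sum_{\rm fast}g_i\alpha_i^\top=O(K/N)$. By \eqref{eq:shares}, \eqref{eq:team} and Lemma~\ref{lem:ladder},
\begin{equation}\label{eq:mean}
\E\Xi=(1-\Phi_0)I-(1-\Phi_1)A_f\qquad(t\ge0).
\end{equation}
The variances of the independent summands add, so \eqref{eq:slow} gives
\begin{equation}\label{eq:Xi}
\E\norm\Xi_2^2\le C\bigl(h_0+h_1K^2/N^2+\Lambda^2/R\bigr).
\end{equation}
The function $\E\Xi$ has bounded total variation, so its increment over a shift $s$ has squared $L^2$ norm at most $Cs$. For $\Xi-\E\Xi$, independence, Lemma~\ref{lem:hold}(iii) and \eqref{eq:slow} bound the mean of the same quantity by $o(1)\,s$. Hence
\begin{equation}\label{eq:inc}
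\E\norm{\Xi-\Xi(\cdot-s)}_2^2\le Cs\qquad(s\ge0).
\end{equation}

\emph{Fast teams.} For a fast unit, define
\[
y_i(t):=\alpha_i1_{\{\tau_i(t)>0\}}+K^{-1}\,\Xi(\tau_i(t))^\top z_i .
\]
This rule uses only the optimal dispatch and the set-points of the other units at the time of the update. The clock of a fast unit is independent of $\Xi$. By Lemma~\ref{lem:hold}(ii) and \eqref{eq:Xi},
\[
\sum_{\rm fast}\E\norm{y_i-\alpha_i}_2^2\le C\Bigl(\frac K{N^2}+\frac{h_0}K+\frac{h_1K}{N^2}+\frac{\Lambda^2}{RK}\Bigr)=o\Bigl(\frac{\Lambda^2}R\Bigr),
\]
because $h_0/K=O(\Lambda^{3/2}/R)$, $h_1/N=O(\sqrt\Lambda/R)$ and $K\to\infty$.

Applying \eqref{eq:team} to each of the $K$ fast teams gives, for $t\ge0$,
\[
\sum_ig_iy_i(t)^\top-I=\frac1K\sum_{\rm fast}g_iz_i^\top\bigl[\Xi(\tau_i(t))-\Xi(t)\bigr]-\sum_{\rm fast}g_i\alpha_i^\top1_{\{\tau_i(t)\le0\}} .
\]
Since $t-\tau_i(t)$ is exponential with rate $\mu$, \eqref{eq:inc} implies
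\begin{equation}\label{eq:fast}
\E\norm{\Xi\circ\tau_i-\Xi}_2^2\le C/\mu .
\end{equation}
Each indicator in the last sum has mean squared $L^2$ norm $1/\mu$ on $t\ge0$. By the triangle inequality and \eqref{eq:iso}, $F=\delta\tr\Sigma+O(1/\mu)$, which is eventually below $F_{\max}$. By \eqref{eq:iso} and \eqref{eq:slow},
\[
\limsup\frac{RV}{\Lambda^2}\le\frac{(\gamma+\eta)(\beta+\eta)}{1-\eta}.
\]
As $\eta$ is arbitrary, the proof of Theorem~\ref{thm:main} is complete.
\end{proof}

\subsection{Frequency and flow deviations}

We now express the regulation requirement through the physical quantity $F_{\rm net}:=\langle\norm\omega^2+\norm{S\theta}^2\rangle$.

\begin{proposition}[Swing dynamics]\label{prop:swing}
In addition to Assumption~\ref{ass}, let $M,D,L,S$ and the law of $d$ be fixed, and let the columns $G_i$ be uniformly bounded. There is $F_0<\infty$ such that, for every $F_{\max}>F_0$, the four estimates of Theorem~\ref{thm:main} hold with the requirement $F\le F_{\max}$ replaced by $F_{\rm net}\le F_{\max}$.
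\end{proposition}

\begin{proof}
Multiplying \eqref{eq:swing} by $H$ gives $e=H(M\dot\omega+D\omega)+\col(0,S\theta)$. Thus $\bar F\le CF_{\rm net}$, and the lower bounds apply.

For the upper bounds, let $\Pi(s)$ be the transfer matrix from $p:=Gu-d$ to $\col(\omega,S\theta)$. It is proper and stable, since the uniform angle mode is unobservable. A constant $p$ with $Hp=0$ produces zero output in steady state, so $\Pi(0)=\Pi_0H$ for some matrix $\Pi_0$. Also $\Pi(s)-\Pi(0)=\Pi_1(s)\,s/(1+s)$ with $\Pi_1$ proper and stable. Hence
\[
F_{\rm net}\le C_0\bigl(F+\langle\norm{p-\bar p}^2\rangle\bigr),
\]
where $C_0$ depends only on the network. The demand contributes a fixed finite amount to the last term. By the It\^o isometry and Jensen's inequality, the contribution of $Gu$ is at most a fixed multiple of
\[
[\Theta]^2:=\int_0^\infty e^{-s}\,\E\norm{\Theta-\Theta(\cdot-s)}_2^2\,ds,\qquad\Theta:=\sum_iG_iy_i^\top .
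\]
It remains to bound $\limsup[\Theta]$ independently of $\eta$.

The centered part of $\sum'G_iy_i^\top$ has seminorm $o(1)$, by independence, Lemma~\ref{lem:hold}(iii) and \eqref{eq:slow}. So does its mean, whose derivative tends to zero in $L^2$ by Lemma~\ref{lem:ladder} and $h_1\to\infty$. The same estimates and \eqref{eq:mean} give $[\Xi-I1_{\{t\ge0\}}]\to0$. By \eqref{eq:fast}, $[\Xi\circ\tau_i]\le\sqrt k+o(1)$ for each fast unit. The terms containing $\alpha_i$ for fast units contribute $O(K/N)$. Finally, \eqref{eq:team} and the Cauchy--Schwarz inequality give
\[
\frac1K\sum_{\rm fast}\norm{G_i}\norm{z_i}\le\max_i\norm{G_i}\,\norm{\Gamma^{-1}}\sqrt{\gamma+1},
\]
which does not depend on $\eta$.
\end{proof}

\section{Input-Preserving Dyadic Allocation}\label{sec:dyadic}

The policies of Section~\ref{sec:upper} use demand measurements, as does the controller of \cite{liu}, and they are not designed to minimize arithmetic. We now give a simple allocator that works underneath an existing feedback controller. Suppose that this controller issues a command $v_j$ to a bus every $\varepsilon$ seconds, with $v_j=0$ for $j\le0$. The bus has $N\ge2$ identical units, so the economic allocation is $v_j/N$. In this section, $\langle\cdot\rangle$ averages over $j$.

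Let $J:=\lfloor\log_2N\rfloor$. Each set-point is the sum of a base and a correction, both initially zero. Identify unit $i$ with the interval $[i-1,i]$, and cut $[0,N]$ into $2^J$ equal slots. Choose disjoint tiers $\ell=0,\dots,J-1$, where tier $\ell$ contains $2^\ell$ units. Units outside the tiers have no correction. Step $j$ consists of two operations.
\begin{enumerate}
\item Slot number $j\bmod2^J$ receives the value $v_j/N$. The base of a unit is the average of the slot values over its interval.
\item In each tier $\ell$, unit number $j\bmod2^\ell$ receives the correction $(v_j-v_{j-2^\ell})/2^{\ell+1}$.
\end{enumerate}

\begin{theorem}[Exact allocation]\label{thm:dyadic}
Each step uses at most $J+3$ updates and $O(J)$ arithmetic operations. For every command sequence,
\[
\sum_iu_{i,j}=v_j,\qquad|u_{i,j}-v_j/N|\le\tfrac32\max_{j-N<l\le j}|v_l-v_{l-1}| .
\]
If $\langle(v_j-v_{j-l})^2\rangle\le\sigma^2\varepsilon l$ for $1\le l\le N$, then
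\[
\Bigl\langle\sum_i(u_{i,j}-v_j/N)^2\Bigr\rangle\le\Bigl(\frac J2+1\Bigr)\sigma^2\varepsilon .
\]
\end{theorem}

\begin{proof}
A slot is shorter than two, so it overlaps at most three units. This gives the operation count. Let $m_\ell(j)$ be the mean of the last $2^\ell$ commands. The bases sum to $m_J(j)$. The corrections in tier $\ell$ sum to
\[
\tfrac12\bigl(m_\ell(j)-m_\ell(j-2^\ell)\bigr)=m_\ell(j)-m_{\ell+1}(j).
\]
The total telescopes to $m_0(j)=v_j$. Each correction is at most half of the stated maximum increment in absolute value, and each base differs from $v_j/N$ by at most that increment.

The average sum of the squared corrections in tier $\ell$ is at most $2^\ell\sigma^2\varepsilon2^\ell/4^{\ell+1}=\sigma^2\varepsilon/4$. By Jensen's inequality, the squared base errors sum to at most $(N2^J)^{-1}\sum_{0\le l<2^J}(v_j-v_{j-l})^2$, whose average is at most $\sigma^2\varepsilon/2$. The tiers are disjoint, so the loss is at most $2(J/4+1/2)\sigma^2\varepsilon$.
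\end{proof}

\begin{remark}
The plant receives exactly the same injection as under full updates. Whatever stability, passivity or delay-robustness property the sampled bus-level loop has is therefore retained. The increment condition holds when the command is a stable linear time-invariant filtering of a sampled Brownian motion. The product of update rate and loss is then at most $(J+2)(J+3)\sigma^2/2$. For Brownian commands and fixed $\varepsilon$, the bound on $V_{\rm all}$ shows that this order cannot be improved at this update rate.
\end{remark}

\section{Examples}\label{sec:examples}

The following values are computed from the formulas above, and no simulation is reported.

In a single area without congestion, $k=1$ and $g_i=q_i^{-1/2}$, where $q_i$ is the original cost curvature. If the total demand has variance $\sigma^2t$, then $\gamma=\sigma^2q_{\min}$, with $q_{\min}$ the smallest curvature in the limiting population.

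Next take two areas with a scheduled exchange and unit curvatures. The value \eqref{eq:gamma} is invariant under an invertible change of the constraint coordinates, so the constraints may be written as the two area balances. If the area demands have variances $\sigma_1^2t$ and $\sigma_2^2t$, then
\[
\gamma=\min_{0<\xi<1}\Bigl(\frac{\sigma_1^2}\xi+\frac{\sigma_2^2}{1-\xi}\Bigr)=(\sigma_1+\sigma_2)^2 .
\]
The optimal design divides the updates in proportion to the standard deviations, whatever the relative sizes of the two populations.

The constants in Theorem~\ref{thm:main} are asymptotic, and our error terms decay slowly. Theorem~\ref{thm:dyadic} applies at every size. For $N=65\,536$ the slots coincide with the units, and at most $17$ updates per step reproduce the command with a loss of at most $9\sigma^2\varepsilon$.

\section{Conclusion}\label{sec:conclusion}

For quadratic dispatch with a fixed active set and Brownian demand, the optimal product of update rate and dispatch loss grows as $\ln^2(N/R)$ when $1\ll R\ll N$. Its leading constant is $3\gamma/\pi^2$ for planned schedules and $4\gamma/\pi^2$ for memoryless ones. Harmonic rates attain both constants, whereas uniform activation is polynomially worse in $N/R$. A limited update budget thus calls for a hierarchy of time scales even when all units are alike. The exact constant for event-triggered schedules remains open, as does the law for demands that change the active set.

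\end{document}
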